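# Sharp thresholds for uniformly consistent proportion estimation under composite nulls in location-shift families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $m$ independent random variables from a location-shift family and estimate the proportion of location parameters outside a bounded or one-sided null interval. True and false nulls are separated by a gap $u$. For a class of families that includes the Gaussian, logistic, hyperbolic secant and Cauchy families, we find the smallest proportion that can be estimated with vanishing relative error, with the exact constant in its logarithm. Above this threshold we find the exact exponent of the minimax relative risk, and below it the risk tends to one. For a one-sided null and fixed $u$, the threshold is $\exp(-\frac{\pi}{2}u\sqrt{\ln m})$ for standard Gaussian noise and $m^{-(1-e^{-u/2})/2}$ for standard logistic noise. The consistency classes of Chen (2025) stop at $(\ln m)^{-1/2}$ and $(\ln m)^{-1}$ in these two cases. The optimal exponent is attained without knowledge of the gap or the proportion. We also give a necessary and sufficient condition for the Laplace family.

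## 1 Introduction

This article continues the study by Chen (2025) of the proportion of false null hypotheses when the null is a bounded interval or a half-line. That work gives sufficient conditions for uniform consistency, and our aim is to locate the boundary of what any estimator can achieve. The role of the proportion in multiple testing is discussed by Jin (2008) and Chen (2019, 2025).

Let $z_i=\mu_i+X_i$ for $1\le i\le m$. The $\mu_i$ are unknown constants, and the $X_i$ are independent with a known common distribution function $F_0$. For $\ell\in(0,\infty]$ and $u>0$, put
$$
N=[-\ell,0],\qquad A=\{x:\operatorname{dist}(x,N)\ge u\},
$$
where $N=(-\infty,0]$ if $\ell=\infty$. True nulls lie in $N$ and false nulls lie in $A$. Up to a translation, this covers the following null sets $\Theta_0$.

- For a closed null $[a,b]$ or $(-\infty,b]$, take $N=\Theta_0$.
- For an open null $(a,b)$ or $(-\infty,b)$, take $A=\Theta_1:=\mathbb R\setminus\Theta_0$. Then $\ell=b-a-2u$ in the bounded case.

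In both cases the $\mu_i$ may lie on the boundary of $\Theta_0$. Define
$$
\pi_{1,m}=\frac1m\sum_{i=1}^m1_A(\mu_i),\qquad
\mathcal U_m=\{\boldsymbol\mu\in(N\cup A)^m:\pi_{1,m}\ge p\},
$$
where $(\ell,u,p)=(\ell_m,u_m,p_m)$ may depend on $m$. The minimax relative risk is
$$
R_m=\inf_{\hat\pi}\sup_{\boldsymbol\mu\in\mathcal U_m}\mathbb E\min\left\{1,\left|\frac{\hat\pi}{\pi_{1,m}}-1\right|\right\}.
$$
We call $(\mathcal U_m)$ a *uniform consistency class* if $R_m\to0$. Equivalently, some estimator satisfies $\hat\pi/\pi_{1,m}\to1$ in probability, uniformly over $\mathcal U_m$.

### 1.1 The strategy via extremal solutions to an integral equation

Following Jin (2008) and Chen (2019, 2025), we look for a discriminant function $\psi$ and a matching function $K$ such that
$$
\psi(\mu)=\int K(\mu+x)\,dF_0(x)\qquad\text{for all }\mu\in\mathbb R. \tag{1}
$$
Here $\psi$ approximates the indicator of the alternative. Suppose that
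$$
|\psi|\le p\varepsilon\ \text{ on }N,\qquad |\psi-1|\le\varepsilon\ \text{ on }A,\qquad \|K\|_{\rm TV}\le\frac{p\varepsilon\sqrt m}{\ln m}. \tag{2}
$$
On $\mathcal U_m$, the estimator $m^{-1}\sum_iK(z_i)$ then has bias at most $2\varepsilon\pi_{1,m}$ and standard deviation at most $p\varepsilon$. Its relative risk is therefore at most $3\varepsilon$.

Chen (2025) builds $\psi$ from Dirichlet integrals with frequency cutoff $t$. Their error is of order $1/(tu)$ on both sides of the gap. However, (2) asks for much more accuracy on $N$ than on $A$ when $p$ is small.

We construct a holomorphic function $V$ whose real part takes one constant value on $N$ and another on $A$. We then choose $\psi'$ with modulus close to a multiple of $|e^{nV}|$, for a large $n$. The reciprocal $e^{-nV}$ yields a signed measure on $N\cup A$ that is almost annihilated by the noise, and this gives the matching lower bound.

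### 1.2 Main contributions and summary of results

- **Threshold and rate.** Theorem 1 gives an explicit critical proportion for bounded and one-sided nulls. It also gives the leading term of $\ln R_m$ above the critical proportion and shows that $R_m\to1$ below it.
- **Adaptation.** Theorem 2 shows that an estimator using neither $u$ nor $p$ attains this leading term.
- **Fewer assumptions.** Theorems 3 and 5 of Chen (2025) assume symmetric noise with finite variance and restrict the size of $\boldsymbol\mu$. None of these assumptions is made here.
- **Other families.** For a bounded null, Proposition 1 enlarges Chen's consistency class for every characteristic function without real zeros. Proposition 2 settles the Laplace family. Thus thresholds are obtained for all five families used as examples in Chen (2025).

For a one-sided null with fixed gap $u$ and scale parameter $\sigma$, the comparison is as follows. The logarithms of the entries in the last column are exact up to a factor $1+o(1)$.

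| Family | Order at which the classes of Chen (2025) stop | Critical proportion |
|---|---|---|
| Gaussian | $(\ln m)^{-1/2}$ | $\exp\{-\pi u\sqrt{\ln m}/(2\sigma)\}$ |
| Logistic | $(\ln m)^{-1}$ | $m^{-(1-e^{-u/(2\sigma)})/2}$ |
| Hyperbolic secant | $(\ln m)^{-1}$ | $m^{-(1-e^{-\pi u/(2\sigma)})/2}$ |
| Cauchy | not covered | $m^{-(1-e^{-\pi u/(2\sigma)})/2}$ |

For a Gaussian point null, optimality results are due to Cai, Jin and Low (2007), Cai and Jin (2010), and Carpentier and Verzelen (2019). The last of these already uses Fourier kernels with exponentially small bias. For a point null, proportions $m^{-\beta}$ with $\beta<1/2$ are estimable at a fixed gap (Jin, 2008; Chen, 2019). Theorem 1 shows that, with Gaussian noise, no such power is attainable once the null is an interval of fixed positive length.

For composite nulls, Brennan, Vinayak and Jamieson (2020) minimize the alternative mass over a Kolmogorov–Smirnov ball. They give a general implicit error bound and explicit sample sizes for two-point Gaussian mixtures. The estimator in Theorem 2 is theirs, together with its upper counterpart; see also Donoho (1988) and Ignatiadis and Wager (2022). Our contribution there is its optimality over $\mathcal U_m$. Dattner, Goldenshluger and Juditsky (2011) and Mynbaev, Martins-Filho and Brown (2026) study deconvolution of distribution functions under absolute error and regularity assumptions.

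Potentials are a classical tool for approximating step functions; see Fuchs (1978), Shen and Strang (1999), and Eremenko and Yuditskii (2007). Theorem 2 of the last paper solves the unweighted approximation problem on two rays, whose exponent reappears as the case $r_m=0$ of (7) below. The duality between linear estimators and two-prior lower bounds goes back to Donoho and Liu (1991); see also Polyanskiy and Wu (2019).

### 1.3 Notations and conventions

We write $\iota=\sqrt{-1}$, and $w=x+\iota y$ is a complex variable. The density of $F_0$ is $f_0$, and $\hat F_0(t)=\mathbb Ee^{\iota tX_1}$. For an integrable $g$, put $\check g(t)=\int g(x)e^{-\iota tx}dx$. The unit mass at $x$ is $\delta_x$, and $\nu^-$ is the negative part of a signed measure $\nu$. The letter $C$ stands for positive constants independent of $m$. We set $1/\infty=0$ and often omit the subscript $m$.

### 1.4 Organization of article

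Section 2 introduces the families and the quantities that determine the threshold. Section 3 states the results, and Section 4 discusses their scope. Auxiliary results and all proofs are in the appendices.

## 2 Preliminaries

### 2.1 Supersmooth location-shift families

**Definition 1.** The family generated by $F_0$ is *supersmooth* if $\hat F_0$ is locally absolutely continuous, has no real zeros, and satisfies
$$
\ln|\hat F_0(t)|\sim-\kappa|t|^\alpha\ \text{ as }|t|\to\infty,\qquad
|\hat F_0'(t)|\le C(1+|t|)^C|\hat F_0(t)|\ \text{ a.e.} \tag{3}
$$
for some $\alpha\ge1$ and $\kappa>0$. Its *width* is $c=\kappa$ if $\alpha=1$, and $c=\infty$ if $\alpha>1$. By Fourier inversion, $f_0$ is holomorphic in $|y|<c$. When $\alpha=1$, we also require that for every $c'<c$ there be a $C$ with
$$
|f_0(x+w)|\le Ce^{C|w|}f_0(x)\qquad(x\in\mathbb R,\ |\Im w|\le c'). \tag{4}
$$

Condition (4) is used only in the lower bounds.

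**Example 1.** The Gaussian family with variance $\sigma^2$ has $\alpha=2$, $\kappa=\sigma^2/2$ and $c=\infty$. Stable laws of index $\alpha\in(1,2)$, with any skewness, also have $c=\infty$.

**Example 2.** The following families have $\alpha=1$.

| Family | $f_0(x)$ proportional to | $\hat F_0(t)$ | $c$ |
|---|---|---|---|
| Logistic | $\operatorname{sech}^2\{x/(2\sigma)\}$ | $\pi\sigma t/\sinh(\pi\sigma t)$ | $\pi\sigma$ |
| Hyperbolic secant | $\operatorname{sech}\{\pi x/(2\sigma)\}$ | $\operatorname{sech}(\sigma t)$ | $\sigma$ |
| Cauchy | $(\sigma^2+x^2)^{-1}$ | $e^{-\sigma\lvert t\rvert}$ | $\sigma$ |

Condition (3) is immediate. Condition (4) follows from $|\cosh(x+\iota y)|\ge\cosh x\cos y$ and $|\sigma^2+(x+\iota y)^2|\ge\sigma^2-y^2+x^2$.

### 2.2 The critical proportion

Let $S(w)=\sinh\{\pi w/(2c)\}$ if $c<\infty$, and $S(w)=w$ if $c=\infty$. Define
$$
\xi(x)=\left\{\frac{S(u-x)}{S(x)}\cdot\frac{S(\ell+u+x)}{S(\ell+x)}\right\}^{1/2},\qquad 0<x<u.
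$$
When $\ell=\infty$, the second fraction is replaced by its limit $e^{\pi u/(2c)}$. The function $\xi$ has negative derivative and decreases from $\infty$ to $0$. For $0\le\lambda\le1$, put
$$
J_\lambda=\int_0^u\left(\lambda\xi-\frac{1-\lambda}{\xi}\right)dx,\qquad
D_\lambda=\int_0^u\left(\frac{1-\lambda}{\xi}-\lambda\xi\right)_+dx,\qquad J=J_1 .
$$
These quantities are homogeneous of degree one in $(u,\ell,c)$. Finally, set
$$
\tau_m=\left(\frac{\ln m}{2\kappa}\right)^{1/\alpha},\quad
L_m=\ln\frac1{p_m},\quad
T_m=\tau_m-\frac{L_m}{c},\quad
L_m^*=\frac{\tau_mJ}{1+J/c}. \tag{5}
$$
One may regard $T_m$ as the highest usable frequency. When $c<\infty$, it satisfies $e^{cT_m}=\sqrt m\,p_m$. The value $L_m^*$ is the solution in $L_m$ of $L_m=T_mJ$, and $e^{-L_m^*}$ is the critical proportion.

## 3 Sharp uniform consistency classes

We work under the following condition.

**(C)** $0<p_m\le1/2$, $\inf_m\ell_m>0$ and $u_m=O(1)$. For the Gaussian family with $\ell=\infty$, the last requirement is relaxed to $u_m=o(\sqrt{\ln m})$.

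**Theorem 1.** *Consider a supersmooth family and assume (C).*

*(i) Suppose $u_m\tau_m\to\infty$ and $\limsup L_m/L_m^*<1$. Let $\lambda_m\in(0,1)$ solve the linear equation $J_\lambda=L_m/T_m$. Then $T_mD_{\lambda_m}\asymp u_m\tau_m$ and*
$$
R_m=\exp\{-(1+o(1))\,T_mD_{\lambda_m}\}\to0. \tag{6}
$$
*This rate is attained by an estimator of the form $m^{-1}\sum_iK_m(z_i)$.*

*(ii) If $u_m\tau_m\to\infty$ and $\liminf L_m/L_m^*>1$, then $R_m\to1$.*

*(iii) If $u_m\tau_m=O(1)$, then $\liminf R_m>0$.*

The matching function in part (i) depends on $u_m$ and $p_m$. To remove this dependence, let $\mathbb F_m$ be the empirical distribution function of the $z_i$. Let $\mathcal G_m$ be the set of probability measures $G$ on $\mathbb R$ with
$$
\|\mathbb F_m-G*F_0\|_\infty\le m^{-1/2}\ln m .
$$
Define
$$
\hat\pi_m=\inf_{G\in\mathcal G_m}G(\Theta_1)\ \text{ for a closed null},\qquad
\hat\pi_m=\sup_{G\in\mathcal G_m}G(\Theta_1)\ \text{ for an open null},
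$$
with $\hat\pi_m=0$ if $\mathcal G_m$ is empty.

**Theorem 2.** *For every sequence of classes satisfying the assumptions of Theorem 1(i), the maximal relative risk of $\hat\pi_m$ over $\mathcal U_m$ is $\exp\{-(1+o(1))T_mD_{\lambda_m}\}$.*

### 3.1 The case of a bounded null

Put $h=\ell/2$ and $H=h+u$. Thus $h=(b-a)/2$ for the null $[a,b]$, and $H=(b-a)/2$ for the null $(a,b)$.

**Corollary 1.** *Fix $0<h<H$.*

*(a) For the Gaussian family, let $p_m=\exp(-\beta\sqrt{\ln m})$ with $\beta>0$. Then $R_m\to0$ if $\beta<J/\sigma$, and $R_m\to1$ if $\beta>J/\sigma$, where*
$$
J=\int_h^H\sqrt{\frac{H^2-x^2}{x^2-h^2}}\,dx .
$$

*(b) For a supersmooth family of finite width $c$, let $p_m=m^{-\beta}$ with $\beta>0$. Then $R_m\to0$ if $\beta<J/\{2(c+J)\}$, and $R_m\to1$ if $\beta>J/\{2(c+J)\}$, where*
$$
J=\int_h^H\sqrt{\frac{\cosh(\pi H/c)-\cosh(\pi x/c)}{\cosh(\pi x/c)-\cosh(\pi h/c)}}\,dx .
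$$

The construction also gives a sufficient condition outside Definition 1.

**Proposition 1.** *Suppose only that $\hat F_0$ has no real zeros. Assume (C) with $\ell_m$ bounded, and let $J$ be the integral in Corollary 1(a). Then $R_m\to0$ if some sequence $t_m$ satisfies*
$$
u_mt_m\to\infty,\qquad \limsup\frac{\ln(1/p_m)}{t_mJ}<1,\qquad
\frac1{\sqrt m}\int_{-t_m}^{t_m}\frac{dt}{|\hat F_0(t)|}=o(p_m).
$$

The general class in Theorem 3 of Chen (2025) imposes a stronger form of the last condition, together with $p_m^{-1}(1+u_m^{-1})=o(t_m)$. Since $J\ge\pi u_m/2$, Proposition 1 lets $1/p_m$ grow exponentially in $u_mt_m$, where that class requires it to be $o(u_mt_m)$.

For a supersmooth family, Chen's conditions force $t_m=O(\tau_m)$ and hence $L_m/L_m^*\to0$. The explicit Gaussian class in the same theorem has $\limsup L_m/L_m^*\le1/\pi$, so it is also covered by Theorem 1(i).

### 3.2 The case of a one-sided null

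**Corollary 2.** *Let $\ell=\infty$.*

*(a) If $c=\infty$, then $L_m^*=\pi u_m\tau_m/2$. With $r_m=L_m/L_m^*$, formula (6) becomes*
$$
\ln R_m\sim-\frac{u_m\tau_m}{2}\left(\sqrt{1-r_m^2}-r_m\arccos r_m\right). \tag{7}
$$
*For the Gaussian family, $\tau_m=\sigma^{-1}\sqrt{\ln m}$.*

*(b) If $c<\infty$, then $L_m^*=\frac12\{1-e^{-\pi u_m/(2c)}\}\ln m$.*

In particular, take Gaussian noise and $p_m=m^{-\beta}$ with $\beta>0$. Since $R_m$ is nonincreasing in $u$, Theorem 1(ii) gives $R_m\to1$ whenever $u_m=o(\sqrt{\ln m})$. If $u_m\ge3\sigma\sqrt{\ln m}$, thresholding at $u_m/2$ classifies every hypothesis correctly with probability tending to one. Counting a polynomially small proportion thus requires a gap of the same order as identifying every false null.

### 3.3 The Laplace family

The Laplace density $f_0(x)=(2\sigma)^{-1}e^{-|x|/\sigma}$ is not supersmooth, and it admits exactly unbiased estimators on $\mathcal U_m$.

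**Proposition 2.** *For the Laplace family under (C), $R_m\to0$ if and only if $mp_m^2u_m^3\to\infty$.*

For fixed $u$, the condition is $p_m\gg m^{-1/2}$. The class in Theorem 3 of Chen (2025) requires $p_m\gg m^{-1/8}$ for this family.

## 4 Discussion

The exact constants refer to $\mathcal U_m$, which leaves a gap on one side of each boundary point. Chen (2025) keeps all non-boundary parameters at distance at least $u$ from the boundary on both sides. Those configurations belong to our class with gap $u$, so our upper bounds apply to them. They also include our class with gap $2u$ and $\ell=b-a-2u$, so our lower bounds apply with these parameters.

Theorem 1 does not determine the risk when $L_m/L_m^*\to1$. It also leaves open the exact Gaussian boundary at polynomial sparsity, where the gap must diverge. The results are asymptotic, and we have not studied finite-sample performance.

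## Appendix A. Some auxiliary results

In this appendix $u=1$, and $(1/\ell,1/c,\lambda)$ ranges over the compact set $[0,M]^2\times[1/M,1]$ for a fixed $M\ge2$. Constants depend only on $M$ and on any displayed subscript. Let $\Omega=\{0<y<c\}$. The *gaps* are $[0,1]$ and $[-\ell-1,-\ell]$. When $\ell=\infty$, the second gap and all terms involving the reflection $x\mapsto-\ell-x$ are omitted.

### A.1 The potential

**Lemma 1.** *There is a function $V$, holomorphic in $\Omega$ and continuous on its closure, with the following properties. Write $v=\Re V$ and $\theta(x)=-\Im V(x)$.*

*(a) On $[0,1]$, $V(x)=-\int_x^1\{\lambda\xi-(1-\lambda)/\xi\}$. Moreover $v=-J_\lambda$ on $N$, $v=0$ on $A$, and $\max_{[0,1]}v=D_\lambda$.*

*(b) The function $\theta$ is strictly increasing on each component of $N\cup A$. If $\ell<\infty$, then $V(-\ell-\bar w)=\overline{V(w)}+\iota\Lambda$ for a constant $\Lambda\ge\lambda\ell$.*

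*(c) $|V(w)-V(w')|\le C|w-w'|^{1/2}$ whenever $|w-w'|\le1$.*

*(d) The function $v$ is increasing in $y$, and $|v-y|\le C$. If $c<\infty$, then $v=c$ on the line $y=c$.*

*(e) The function $\xi$ extends holomorphically to $0<x<1$ and is jointly continuous in $(w,1/\ell,1/c)$. The quantities $J_\lambda$ and $D_\lambda$ are continuous in $(1/\ell,1/c,\lambda)$.*

*Proof.* Let $q(w)=S(w)S(w+\ell)/\{S(1)S(1+\ell)\}$, understood as a limit if $\ell=\infty$. According to the case, $q$ is an increasing affine function of
$$
\cosh\{\pi(w+\ell/2)/c\},\qquad (w+\ell/2)^2,\qquad e^{\pi w/c},\qquad\text{or}\qquad w .
$$
Hence, in $\bar\Omega$, it takes values in $[0,1]$ only on the gaps. It is negative inside $N$ and on the line $y=c$, and it exceeds $1$ inside $A$. The principal root $\zeta=\sqrt{1-1/q}$ is therefore holomorphic in $\Omega$ with positive real part, and
$$
\zeta^2=\frac{S(w-1)\,S(w+\ell+1)}{S(w)\,S(w+\ell)} .
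$$
Since $q'>0$ on $(0,1)$, the boundary value of $\zeta$ there is $\iota\xi$. Define
$$
Q=\lambda\zeta+\frac{1-\lambda}{\zeta},\qquad V(w)=-\iota\int_1^wQ .
$$

We have
$$
\frac{S(w\pm1)}{S(w)}=\cosh\frac{\pi}{2c}\pm\sinh\frac{\pi}{2c}\,\coth\frac{\pi w}{2c}, \tag{8}
$$
with limit $1\pm1/w$ when $c=\infty$. For $|y|\le c$, its modulus is at most $C(1+1/|w|)$. Since $\ell\ge1/M$, it follows that $|Q(w)|\le C(1+\sum_j|w-x_j|^{-1/2})$, where the $x_j$ are the endpoints of the gaps. This proves (c) and the continuity of $V$ on $\bar\Omega$.

The function $\xi^2$ is holomorphic and has no zeros in $0<x<1$. By (8), it is jointly continuous in $w$ and the parameters. The bound on $Q$ and dominated convergence now give (e).

On $(0,1)$ we have $V'=\lambda\xi-(1-\lambda)/\xi$, which is decreasing. Inside $N$ and $A$, the function $Q$ is positive, so $v$ is locally constant and $\theta'=Q>0$. The identity $Q(-\ell-\bar w)=\overline{Q(w)}$ gives the reflection formula with $\Lambda=\int_{-\ell}^0Q$. As $\zeta>1$ inside $N$, we get $\Lambda\ge\lambda\ell$. This proves (a) and (b).

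For (d), note that $\partial_yv=\Re Q>0$. If $c<\infty$, then $Q$ is real on $y=c$, so $v$ is constant on that line. The constant is $c$, because $Q\to1$ as $x\to+\infty$. In this case $v$ is bounded. If $c=\infty$, then $Q=1+q_1/w+O(|w|^{-2})$ at infinity with $q_1$ real, so $v-y$ is bounded. In both cases the boundary values of $|v-y|$ are at most $\int_0^1(\xi+1/\xi)\le C$. The maximum principle for bounded harmonic functions completes the proof. ∎

Call a real number $n\ge1$ *admissible* if $\ell=\infty$ or $n\Lambda\in\pi\mathbb Z$. Every interval of length $\pi M^2$ in $[1,\infty)$ contains an admissible number. For admissible $n$, the functions $e^{\pm nV}$ are real on both gaps.

We use the weight
$$
s(w)=\left\{\frac{\sin(w-1)}{w-1}\right\}^8e^{-(w-1)^2/c^2}.
$$
It is nonnegative on $\mathbb R$ and satisfies
$$
|s(w)|\le C(1+|w|)^{-8}e^{8|y|}e^{-(x-1)^2/c^2}\qquad(|y|\le c), \tag{9}
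$$
$$
s(x)-s(-\ell-x)\ge1/C\qquad(0\le x\le1). \tag{10}
$$
For (10), observe that $|x-1|\le1$ and $\ell+x+1\ge1+1/M$, and that $\sup_{t\ge1+1/M}|t^{-1}\sin t|<\sin1$.

### A.2 A holomorphic function with modulus close to $e^{nv}$

The next lemma uses the classical device of replacing the continuous mass of a potential by unit point masses.

**Lemma 2.** *For each admissible $n$ there is a function $g_0$ that is holomorphic in $|y|<c$, real on $\mathbb R$ and positive on $[0,1]$, with $|g_0(-\ell-x)|=|g_0(x)|$ for real $x$. For every $\eta>0$,*
$$
|g_0(w)|\le C_\eta(1+|w|)^4e^{n\{v(x+\iota|y|)+\eta\}},\qquad
\int_0^1g_0\ge C_\eta^{-1}e^{n(D_\lambda-\eta)} .
$$

*Proof.* Let $j(t)=\lfloor n\theta(t)/\pi+1/2\rfloor$ and $\phi(t)=n\theta(t)/\pi-j(t)$. Then $|\phi|\le1/2$, and $\phi$ vanishes on the gaps. Apart from a locally finite set of jumps of size $-1$, it is locally Hölder continuous. In $\Omega$, define
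$$
B(w)=\int_{\mathbb R}\phi(t)\left(\frac1{t-w}-\frac1{t-1/2}\right)dt,\qquad g_0=e^{nV+B}.
$$

By the Sokhotski–Plemelj formula, $B$ extends continuously to each real $x$ that is not a jump, with $\Im B(x)=\pi\phi(x)$. There $\Im(nV+B)=-\pi j(x)$. So $g_0(x)$ is real, and it is positive on $[0,1]$. Near a jump $t_0$ we have $B(w)=\ln(t_0-w)+O(1)$, so $g_0(w)\to0$. Schwarz reflection now extends $g_0$ to $|y|<c$.

Lemma 1(b) and admissibility give $\phi(-\ell-t)=-\phi(t)$ almost everywhere. Hence $\overline{B(-\ell-\bar w)}$ and $B(w)$ have the same derivative. Their difference is purely imaginary on the line $x=-\ell/2$, so their real parts agree everywhere. This gives the symmetry of $|g_0|$.

Let $w_0=w-1/2$ and $r=|w_0|$. Splitting the following integral at $|t|=r/2$ and $|t|=2r$ gives
$$
|B(w)|\le\frac12\int_{|t|\ge1/2}\frac{r\,dt}{|t|\,|t-w_0|}\le2\ln_+r+2\ln\frac{7r}{y}+1 .
$$
Consequently, for $y\ne0$,
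$$
\ln|g_0(w)|\le nv(x+\iota|y|)+4\ln(1+|w|)+2\ln_+(1/|y|)+C .
$$
Fix $\rho<1/(4M)$, small in terms of $\eta$. If $|y|\ge\rho$, the last display gives the claimed upper bound. If $|y|<\rho$, apply the sub-mean-value inequality to $\ln|g_0|$ on the circle of radius $\rho$ about $w$. On that circle $v$ differs from its central value by at most $C\rho^{1/2}\le\eta$, and the mean of $\ln_+(1/|y|)$ is at most $C_\rho$.

Finally, $|B|\le C_\rho$ on $[\rho,1-\rho]$. This interval contains a subinterval of length $\rho$ lying within $2\rho$ of the maximizer of $v$ on $[0,1]$. On the subinterval $v\ge D_\lambda-\eta$ by Lemma 1(c), which gives the lower bound. ∎

### A.3 A saddle point estimate

**Lemma 3.** *Suppose also that $\lambda\le1-1/M$. Then $D_\lambda\le c-1/C$, and for all admissible $n\ge C$,*
$$
\left|\int_A\Im\{e^{-nV(x)}\}\,s(x)\,dx\right|\ge C^{-1}n^{-1/2}e^{-nD_\lambda}.
$$

*Proof.* Let $x_*\in(0,1)$ solve $\xi^2=(1-\lambda)/\lambda$. Then $V(x_*)=D_\lambda$ and $V'(x_*)=0$. By Lemma 1(e) and compactness, $x_*$ stays in a compact subset of $(0,1)$, and $k=-V''(x_*)$ lies in $[1/C,C]$. Uniformly in the parameters,
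$$
V(x_*+\iota y)=D_\lambda+ky^2/2+O(y^3).
$$
Choose a fixed $\rho<1/M$ such that $v(x_*+\iota y)\ge D_\lambda+ky^2/4$ for $0\le y\le\rho$, and put $d=k\rho^2/4$. By Lemma 1(d), $v(x_*+\iota y)\ge D_\lambda+d$ for $y\ge\rho$. In particular $c\ge D_\lambda+d$.

By the reflection formula, and because $V$ is real on $[x_*,1]$, the integral in the lemma equals
$$
\Im\int_{x_*}^\infty e^{-nV}\tilde s\,dx,\qquad \tilde s(w)=s(w)\pm s(-\ell-w),
$$
for one fixed choice of sign. By (9) and (10), $\tilde s(x_*)\ge1/C$, and $|\tilde s(w)|\le C(1+|w|)^{-8}e^{8y}$ for $x\ge0$ and $0\le y\le c$.

Move the path to the vertical segment from $x_*$ to $x_*+\iota c$, followed by the horizontal ray at height $c$. If $c=\infty$, only the vertical ray remains. By Laplace's method, the part with $y\le\rho$ contributes
$$
e^{-nD_\lambda}\sqrt{\frac{\pi}{2nk}}\,\{\tilde s(x_*)+o(1)\}
$$
to the imaginary part, uniformly as $n\to\infty$. On the rest of the path, $v\ge D_\lambda+d$ and $v\ge y-C$, so $e^{-nv}\le Ce^{-(n-9)(D_\lambda+d)}e^{-9y}$. That part contributes $O(e^{-n(D_\lambda+d)})$, which is negligible. ∎

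## Appendix B. Proofs related to the upper bounds

We return to general $u$. Under (C), the ratios $u/\ell$ and $u/c$ are bounded. By homogeneity and compactness, $J$ and $I=\int_0^u\xi^{-1}$ are both of order $u$. Also, (5) gives $\tau-L^*/c=L^*/J\asymp\tau$.

In the setting of Theorem 1(i), $L\le(1-\beta)L^*$ for some $\beta>0$ and all large $m$. Hence $T\asymp\tau$ and $0<L/T\le(1-\beta)J$. It follows that
$$
\lambda_m=\frac{I+L/T}{I+J}
$$
stays in a compact subset of $(0,1)$. Thus $D:=D_{\lambda_m}\asymp u$ and $TD\asymp u\tau$. When $c=\infty$, we have $u\tau=o(\ln m)$, so $p$ and all quantities of the form $e^{O(Tu)}$ are $m^{o(1)}$.

Fix $\eta\in(0,1/8)$. We will apply Appendix A with length $\ell/u'$, width $c'/u'$ and an admissible $n$, where $u'$, $c'$ and $n$ differ from $u$, $c$ and $Tu$ by factors within $4\eta$ of one. Write $\tilde J$ and $\tilde D$ for the resulting normalized values of $J_\lambda$ and $D_\lambda$. By uniform continuity, there is $\omega=\omega(\eta)\ge\eta$, tending to $0$ with $\eta$, such that for large $m$
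$$
|n\tilde J-TJ_\lambda|+|n\tilde D-TD_\lambda|\le\omega Tu. \tag{11}
$$
From now on, constants may depend on $\eta$.

### B.1 Proof of the upper bound in Theorem 1(i)

We construct a solution of (1) that satisfies (2) with $\varepsilon=e^{-TD+4\omega Tu}$, and for which $\psi$ is monotone on each gap. Take $u'=u$, $c'=(1+\eta)c$, $\lambda=\lambda_m$ and an admissible $n=(1-2\eta)Tu+O(1)$.

**Step 1: the discriminant function.** Let $g=g_0s$, with $g_0$ from Lemma 2. By (10) and the symmetry of $|g_0|$, we have $g(x)-g(-\ell/u-x)\ge g_0(x)/C$ on $[0,1]$. Therefore
$$
Z:=\int_0^1\{g(x)-g(-\ell/u-x)\}\,dx\ge C^{-1}e^{n(\tilde D-\eta)} .
$$
Define
$$
\gamma(\mu)=\frac{g(\mu/u)}{uZ},\qquad
\psi(\mu)=\int_{-\ell/2}^{\mu}\{\gamma(t)-\gamma(-\ell-t)\}\,dt .
$$
The function $\psi$ increases on $[0,u]$, and $\psi(u)-\psi(0)=1$. If $\ell<\infty$, it is symmetric about $-\ell/2$. Lemma 2, Lemma 1(a) and (9) give
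$$
\sup_N|\psi|\le\int_N|\gamma|\le Ce^{n(2\eta-\tilde J-\tilde D)},
$$
$$
\sup_A|\psi-1|\le\int_{N\cup A}|\gamma|\le Ce^{n(2\eta-\tilde D)}(1+e^{-n\tilde J}).
$$
Since $TJ_{\lambda_m}=L$, inequality (11) yields the first two bounds in (2) for large $m$.

**Step 2: the matching function.** Shift the Fourier integral of $g$ to one of the lines $y=\pm Y$, according to the sign of $t$. For $0\le Y<c'/u$, this gives
$$
|\check\gamma(t)|+|\check\gamma'(t)|\le C(1+u)\,e^{n(2\eta-\tilde D)}
\exp\Big\{(8-u|t|)Y+n\sup_xv(x+\iota Y)\Big\}. \tag{12}
$$
Define $k$ by $\check k=\check\gamma/\hat F_0$. The estimates below show that $\check k$ is integrable. Fourier inversion then shows that $k$ is real and $\mathbb Ek(\mu+X_1)=\gamma(\mu)$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$
\|k\|_1\le C(\|\check k\|_2+\|\check k'\|_2).
$$

Suppose $c<\infty$. Use $v\le c'/u$ in (12) and let $Y\uparrow c'/u$. For large $m$ we have $(n+8)c'/u\le(1-\eta)cT$, so
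$$
|\check\gamma(t)|+|\check\gamma'(t)|\le C\varepsilon\, e^{(1-\eta)cT}e^{-c'|t|}.
$$
As $c'>c$, condition (3) gives
$$
\|k\|_1\le C\varepsilon\, e^{(1-\eta)cT}=Cp\varepsilon\sqrt m\,e^{-\eta cT}.
$$
This is $o(p\varepsilon\sqrt m/\ln m)$ because $T\asymp\ln m$.

Suppose $c=\infty$. Letting $Y\to\infty$ in (12) and using Lemma 1(d), we find that $\check\gamma(t)=0$ for $u|t|>n+8$. In particular $\check\gamma$ vanishes for $|t|\ge(1-\eta)T$. Taking $Y=0$ gives $|\check\gamma|+|\check\gamma'|\le m^{o(1)}$. Since $T=\tau$, condition (3) yields $\|k\|_1\le m^{(1-\eta)/2+o(1)}$. This is again $o(p\varepsilon\sqrt m/\ln m)$.

The same argument applies to $\gamma(-\,\cdot)$. After a translation, it gives a function $\tilde k$ obeying the same bound, with $\mathbb E\tilde k(\mu+X_1)=\gamma(-\ell-\mu)$. A primitive $K$ of $k-\tilde k$, with a suitable additive constant, solves (1) and satisfies the last bound in (2).

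Finally, let $\eta=\eta_m$ tend to $0$ sufficiently slowly. Then (2) holds with
$$
\varepsilon=\exp\{-(1+o(1))TD\}. \tag{13}
$$
The calculation in Section 1.1 gives $R_m\le3\varepsilon$. ∎

### B.2 Proof of Theorem 2

Let $G_m=m^{-1}\sum_i\delta_{\mu_i}$, so that $\mathbb E\mathbb F_m=G_m*F_0$. Symmetrization and Doob's $L^2$ inequality for a simple random walk give $\mathbb E\|\mathbb F_m-G_m*F_0\|_\infty\le4/\sqrt m$. By the bounded differences inequality, for large $m$,
$$
\Pr(G_m\notin\mathcal G_m)\le e^{-2(\ln m-4)^2}.
$$
This is $o(\varepsilon)$ for the $\varepsilon$ in (13), since $TD=O(\ln m)$.

Assume $G_m\in\mathcal G_m$, and let $(\psi,K)$ be the pair constructed above. For any $G\in\mathcal G_m$, equation (1) and integration by parts give
$$
\left|\int\psi\,d(G-G_m)\right|\le\|K\|_{\rm TV}\,\|(G-G_m)*F_0\|_\infty\le2p\varepsilon .
$$
Together with (2), this gives $|\int\psi\,dG-\pi_{1,m}|\le4\varepsilon\pi_{1,m}$.

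For a closed null, monotonicity on the gaps implies $\psi\le p\varepsilon+(1+\varepsilon)1_{\Theta_1}$ on all of $\mathbb R$. Since $G_m$ is itself feasible,
$$
\frac{1-5\varepsilon}{1+\varepsilon}\,\pi_{1,m}\le\hat\pi_m\le\pi_{1,m}.
$$
For an open null, we have $\psi\ge-p\varepsilon+(1-\varepsilon)1_{\Theta_1}$, and hence
$$
\pi_{1,m}\le\hat\pi_m\le\frac{1+5\varepsilon}{1-\varepsilon}\,\pi_{1,m}.
$$
The maximal risk is thus $O(\varepsilon)$. The matching lower bound is proved in Section C.3. ∎

### B.3 Proof of Proposition 1

Step 1 above does not involve $F_0$. Carry it out with $c=\infty$, $T=t_m$, and $\eta$ so small that $\varepsilon\to0$. The resulting $\psi$ satisfies the first two bounds in (2) and has the same limit $\psi_\infty$ at $\pm\infty$.

Monotonicity on the gaps, together with the factor $(1+|x|)^{-4}$ in the bound for $g$ off the gaps, gives $\int|\mu\psi'(\mu)|\,d\mu\le C$. Hence $\psi_0=\psi-\psi_\infty$ has $\|\psi_0\|_1\le C$. By (12), $\check\psi_0$ vanishes outside $[-t_m,t_m]$. Therefore
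$$
K(x)=\psi_\infty+\frac1{2\pi}\int_{-t_m}^{t_m}e^{\iota tx}\frac{\check\psi_0(t)}{\hat F_0(t)}\,dt
$$
solves (1). The estimator $m^{-1}\sum_iK(z_i)$ has relative bias at most $2\varepsilon$. Its standard deviation is at most $Cm^{-1/2}\int_{-t_m}^{t_m}|\hat F_0|^{-1}=o(p)$. ∎

## Appendix C. Proofs related to the lower bounds

### C.1 Reduction to a signed measure

Let $\Gamma$ be the restriction of the standard Cauchy distribution to $N\cup A$.

**Lemma 4.** *Let $p\le1/2$, and let $\nu=\nu_m$ be finite signed measures on $N\cup A$ such that*
$$
\nu(\mathbb R)=0,\qquad \nu^-(N)=o(1),\qquad \nu^-(A)=o(p), \tag{14}
$$
$$
m\int\frac{(\nu*f_0)^2}{f_0+p\,\Gamma*f_0}\to0. \tag{15}
$$
*Put $\Delta=|\nu(A)|/p$.*

*(a) If $\Delta\le1$ and $\Delta^2mp\to\infty$, then $R_m\ge\Delta/20$ for large $m$.*

*(b) If $\Delta\to\infty$ and $mp\to\infty$, then $R_m\to1$.*

*Proof.* For $0\le t\le1$, define
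$$
G^{(t)}=\nu^-+t\nu+\tfrac p8\Gamma+\tfrac{5p}4\delta_u+w_m\delta_0,
$$
where $w_m$ makes the total mass one. For large $m$ we have $w_m\ge1/4$, so each $G^{(t)}$ is a probability measure on $N\cup A$. The masses $a_t=G^{(t)}(A)$ satisfy $a_t\ge5p/4$ and $a_0\le3p/2$.

Under $\Pr_t$, draw the $\mu_i$ independently from $G^{(t)}$. The $z_i$ are then independent with density $G^{(t)}*f_0$. By (15), its $\chi^2$-divergence from $G^{(0)}*f_0$ is $o(1/m)$. So the laws of the whole sample under $\Pr_t$ and $\Pr_0$ are at total variation distance $o(1)$. Also $m\pi_{1,m}$ is binomial, whence
$$
\pi_{1,m}/a_t=1+O_P\{(mp)^{-1/2}\}.
$$
In particular, $\boldsymbol\mu\in\mathcal U_m$ with probability tending to one. Now fix any estimator $\hat\pi$.

(a) Since $|a_1-a_0|=\Delta p$, there is $t\in\{0,1\}$ with $\Pr_t(|\hat\pi-a_t|\ge\Delta p/2)\ge1/2-o(1)$. With probability at least $1/2-o(1)$, we then have $p\le\pi_{1,m}\le3p$ and $|\hat\pi-\pi_{1,m}|\ge\Delta p/3$. On this event the loss is at least $\Delta/9$, which proves (a).

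(b) Here $\nu(A)>0$ for large $m$. Fix an integer $k\ge2$ and take $t_j=\Delta^{j/k-1}$ for $1\le j\le k$. Then $a_{t_j}\sim p\Delta^{j/k}$, so the intervals $[a_{t_j}/(2k),4a_{t_j}]$ are eventually disjoint.

For some $j$, the estimator falls in the $j$th interval with $\Pr_0$-probability at most $1/k$, and hence with $\Pr_{t_j}$-probability at most $1/k+o(1)$. If it falls outside that interval and $\pi_{1,m}/a_{t_j}\in[1/2,2]$, the loss is at least $1-1/k$. Thus $\liminf R_m\ge(1-1/k)^2$. Let $k\to\infty$. ∎

### C.2 Construction of the signed measures

For Theorem 1(i), take $u'=u$ and $\lambda=\lambda_m$.

For Theorem 1(ii), note first that $R_m$ is nonincreasing in $p$. We may therefore assume $L=(1+\beta)L^*$, with $\beta>0$ fixed and so small that $T\asymp\tau$. Since $T\le L^*/J$,
$$
L\ge(1+\beta)TJ. \tag{16}
$$
In this case take $u'=(1+\eta)u$, $\lambda=1$ and $x_0=1/(1+\eta)$.

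In both cases let $c'=(1-\eta)c$, take an admissible $n=(1+2\eta)Tu'+O(1)$, and put $W=e^{-nV}s$. Define
$$
\begin{array}{lll}
\text{for (i):}&P(w)=1,&\nu_0=\Im W(x)\,dx;\\[2pt]
\text{for (ii):}&P(w)=(x_0-w)^{-1},&\nu_0=P(x)\,\Im W(x)\,dx+\pi W(x_0)\,\delta_{x_0}.
\end{array}
$$
Let $\nu_1$ be the image of $\nu_0$ under $x\mapsto u'x$. Because $W$ is real on the gaps and $u'x_0=u$, the measure $\nu_1$ is carried by $N\cup A$. Lemma 1 and (9) give
$$
|\nu_1|(N)\le Ce^{n\tilde J},\qquad |\nu_1|(A\setminus\{u\})\le C,\qquad
\int(1+|x|)\,d|\nu_0|\le Ce^{Cn}. \tag{17}
$$
For a number $\varrho\in(0,1]$ to be chosen, set
$$
\nu=\varrho p\,\{\nu_1-\nu_1(\mathbb R)\delta_0\}.
$$
We claim that (15) holds.

Let $Y$ be finite with $0<Y\le c'/u'$. Let $\Psi$ be real on $\mathbb R$, and holomorphic and bounded in a neighborhood of the strip $0\le y\le Y$. Cauchy's theorem, with an indentation above $x_0$ in case (ii), gives
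$$
\int\Psi\,d\nu_0=\Im\int_{\mathbb R+\iota Y}\Psi(w)W(w)P(w)\,dw. \tag{18}
$$

*The case $c<\infty$.* For real $z$, apply (18) with $\Psi(w)=f_0(z-u'w)$ and $Y=c'/u'$. On that line $|e^{-nV}|=e^{-nY}$ and $|P|\le C$. The Gaussian factor in (9) absorbs the factor $e^{Cu'|w|}$ from (4). Hence
$$
|\nu_1*f_0(z)|\le Ce^{-(n-8)c'/u'}f_0(z)\le Ce^{-(1+\eta/2)cT}f_0(z)
$$
for large $m$. Integrating over $z$ shows that $|\nu_1(\mathbb R)|\le Ce^{-(1+\eta/2)cT}$. The left side of (15) is therefore at most
$$
Cmp^2e^{-(2+\eta)cT}=Ce^{-\eta cT}\to0 .
$$

*The case $c=\infty$.* Apply (18) to $\cos(tw)$ and $\sin(tw)$ with $|t|<n-8$, and let $Y\to\infty$. By Lemma 1(d) and (9), the right side tends to $0$. So $\nu_1(\mathbb R)=0$, and the Fourier transform of $\nu$ vanishes for $|t|\le(1+\eta)\tau$. By (17), this transform and its derivative are at most $m^{o(1)}$ in modulus. Plancherel's identity and (3) yield
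$$
\int(1+z^2)(\nu*f_0)^2\,dz\le m^{-1-\eta+o(1)}. \tag{19}
$$

Next, $(N\cup A)\cap[z-u-1,z+u+1]$ has Lebesgue measure at least $2$ for every $z$. The density $f_0$ is analytic and hence positive almost everywhere. If $u=O(1)$, the integral of $f_0(z-\cdot)$ over this set is therefore at least $1/C$. In the Gaussian case with $u=o(\sqrt{\ln m})$, it is at least $m^{-o(1)}$. Since $L=O(u\tau)=o(\ln m)$, we obtain
$$
p\,\Gamma*f_0(z)\ge\frac{m^{-o(1)}}{1+z^2}.
$$
Together with (19), this proves (15).

### C.3 Proof of the lower bound in Theorem 1(i)

Choose $\varrho=e^{-2\omega Tu}$. By (11) and (17), $\nu^-(N)\le Ce^{-\omega Tu}$ and $|\nu|(A)\le C\varrho p$. So (14) holds, and $\Delta\le1$ for large $m$. Lemma 3 and (11) give
$$
\Delta\ge C^{-1}\varrho\, n^{-1/2}e^{-n\tilde D}\ge e^{-TD-4\omega Tu}.
$$

It remains to check that $\Delta^2mp\to\infty$. If $c=\infty$, both $\Delta$ and $p$ are $m^{-o(1)}$. If $c<\infty$, then $\sqrt{mp}\ge\sqrt m\,p=e^{cT}$. By Lemma 3 and homogeneity, $c-D\ge u/C_0$ with $C_0$ independent of $\eta$. For small $\eta$, therefore,
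$$
\Delta\sqrt{mp}\ge e^{(1/C_0-4\omega)Tu}\to\infty .
$$
Lemma 4(a) now gives $R_m\ge e^{-TD-4\omega Tu}/20$ for large $m$. Since $D\asymp u$ and $\omega$ can be made arbitrarily small, (6) follows. ∎

### C.4 Proof of Theorem 1(ii)

Take $\eta$ so small that (11) implies $n\tilde J\le(1+\beta/2)TJ$. By (16) and (17),
$$
\nu^-(N)\le Cpe^{n\tilde J}\le Ce^{-\beta TJ/2}\to0 .
$$
Since $\lambda=1$, parts (a) and (e) of Lemma 1 give $d:=-V(x_0)\ge1/C$. The atom of $\nu_1$ at $u$ is positive, with mass $\pi s(x_0)e^{nd}\ge e^{nd}/C$.

Choose $\varrho=e^{-nd/2}$. Then (17) gives $\nu^-(A)\le C\varrho p=o(p)$ and $\Delta\ge e^{nd/2}/C-o(1)\to\infty$. Also $mp\to\infty$, because $p\ge m^{-1/2}$ for large $m$. Lemma 4(b) gives $R_m\to1$. ∎

### C.5 Proof of Theorem 1(iii)

Suppose $R_m\to0$ along a subsequence. Along it, choose $u''_m\to0$ with $u''_m\tau_m\to\infty$ so slowly that $R_me^{Cu''_m\tau_m}\to0$ for every fixed $C$. Eventually $u''_m\ge u_m$, so $\mathcal U_m$ contains the class with parameters $(\ell_m,u''_m,1/2)$. Part (i), applied to that class, gives $R_m\ge e^{-Cu''_m\tau_m}$ for some $C$. This is a contradiction. ∎

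## Appendix D. Proofs for specific families

### D.1 Proof of Corollaries 1 and 2

For Corollary 1, shift the variable in $J=\int_0^u\xi$ by $h$. The square of the integrand becomes
$$
\frac{S(H-x)\,S(H+x)}{S(x-h)\,S(x+h)} .
$$
This is the stated expression; when $c<\infty$, use $2\sinh(r-t)\sinh(r+t)=\cosh2r-\cosh2t$. By (5), $L_m^*=J\sqrt{\ln m}/\sigma$ for the Gaussian family, and $L_m^*=J\ln m/\{2(c+J)\}$ when $c<\infty$. Theorem 1 gives both assertions.

For Corollary 2(a), $\xi(x)=\sqrt{(u-x)/x}$. Substituting $x=u(1+\cos t)/2$ and $r=2\lambda-1$ gives
$$
J_\lambda=\frac u2\int_0^\pi(r-\cos t)\,dt=\frac{\pi ur}2,
$$
$$
D_\lambda=\frac u2\int_0^{\arccos r}(\cos t-r)\,dt=\frac u2\left(\sqrt{1-r^2}-r\arccos r\right).
$$
Thus $2\lambda_m-1=r_m$, and (7) follows.

For Corollary 2(b), put $E=e^{\pi u/c}$ and substitute $t=e^{\pi x/c}$. Then
$$
J=\frac c\pi\int_1^E\sqrt{\frac{E-t}{t-1}}\,\frac{dt}t=c(\sqrt E-1).
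$$
Hence $J/(c+J)=1-e^{-\pi u/(2c)}$, as required. ∎

### D.2 Proof of Proposition 2

Choose a twice continuously differentiable $\psi:\mathbb R\to[0,1]$ that vanishes on $N$, equals $1$ on $A$, and has $|\psi''|\le Cu^{-2}$. Since $f_0-\sigma^2f_0''=\delta_0$ as distributions, $K=\psi-\sigma^2\psi''$ solves (1). The function $\psi''$ is supported on a set of measure at most $2u$, so $\mathbb EK(z_i)^2\le Cu^{-3}$. The estimator $m^{-1}\sum_iK(z_i)$ is unbiased on $\mathcal U_m$, and therefore $R_m\le C(mp^2u^3)^{-1/2}$.

Conversely, suppose $mp^2u^3$ is bounded along a subsequence. Replacing $p$ by $\max(p,m^{-1/2})$ preserves this property and does not increase $R_m$. Let $d=\min(u,\ell)$, so that $d\asymp u$. For any $\Delta\to0$ with $\Delta^2\sqrt m\to\infty$, put
$$
\nu=\Delta p\,\{\delta_u-(1+u/d)\,\delta_0+(u/d)\,\delta_{-d}\}.
$$
This measure has total mass zero and first moment zero, and it satisfies (14).

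For $|t|\le u$, the ratio $f_0(z-t)/f_0(z)$ is $1+O(u)$. When $|z|>u$, it equals $e^{t\operatorname{sgn}(z)/\sigma}$. Consequently,
$$
|\nu*f_0(z)|\le C\Delta p\,\big(u1_{\{|z|\le u\}}+u^2\big)f_0(z).
$$
The left side of (15) is at most $C\Delta^2mp^2u^3\to0$. Lemma 4(a) gives $R_m\ge\Delta/20$ for large $m$ in the subsequence. Since $\Delta$ may tend to zero arbitrarily slowly, $R_m$ does not tend to zero. ∎
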